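# Sharp power–delay asymptotics for clearance-triggered scheduling under Poisson workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider computing nodes that draw divisible work from a batch queue and observe only whether that queue is empty. Requests arrive as a Poisson process and have i.i.d. sizes of finite variance. The node queues hold at most $W$ units of work in total, and power is convex in the service rate, with positive curvature at the mean load. We show that the least excess power compatible with mean backlog $D$ is asymptotic to a constant times $D^{-2}\log R\,\log\log R$ as $R=D/(1+W)\to\infty$, uniformly in $W$. The constant is explicit up to one universal number, defined by a Brownian control problem. Next, we show that for fixed $W$, AIMD (additive increase multiplicative decrease) admission with unsaturated ramps has excess power at least of order $1/D$, however it is tuned. Finally, we give a decentralized policy that attains the optimal order for fixed $W$. In place of the workload statistics, it needs only upper bounds on two system parameters.

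## I. Introduction

Computing nodes must match their speed to a workload that they see only in part. Running fast wastes power, running slowly delays requests, and reporting queue lengths to every node costs communication. It is therefore important to know what is lost when feedback is reduced to a minimum.

Vlahakis, Athanasopoulos and McLoone [1] proposed an architecture with very little feedback. Requests wait in a batch queue, nodes pull work from it into local queues, and the only signal is the clearance of the batch queue. Admission rates follow the AIMD law of [2]: they grow linearly and back off at each clearance. For a constant fluid workload, [1] shows that the resulting recursion is stable for every tuning. It lists the balance between utilization and performance as an objective, and leaves random workloads and resource constraints open. Later work treats peak-bounded workloads [3] and tunes AIMD so that its equilibrium minimizes a static cost [4], [5]. These results do not say what performance the clearance signal can support, or whether AIMD achieves it.

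The natural benchmark is the square-root law of Berry and Gallager [6]. At mean backlog $D$, power exceeds the minimum needed for stability by at least order $D^{-2}$, and policies that observe the backlog come within logarithmic factors of this bound [6], [7]. Related laws hold for controlled arrivals [8], [9]. Restricted information has been studied for throughput [10], for controllers that sample the queue at random times [11], and in many-server limits [12]. We know of no published determination of the trade-off under clearance feedback.

In this paper we determine its asymptotics for Poisson arrivals. Let $\lambda$ and $\sigma^2<\infty$ be the mean and variance of the work arriving per unit time. Let $P$ be the aggregate power function, with $P''(\lambda)>0$, and let $W$ bound the total content of the node queues. The least excess power over all policies that use clearance feedback is

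$$
\varepsilon^*(D,W)=(1+o(1))\,\frac{\kappa^2\sigma^4P''(\lambda)}{2}\cdot\frac{\log R\,\log\log R}{D^2},\qquad R=\frac{D}{1+W}\to\infty, \tag{1}
$$

uniformly in $W\ge0$ (Theorems 1 and 2). Here $\kappa\in(0.35,1.14)$ is a universal constant. For fixed $W$, AIMD with unsaturated ramps cannot do better than order $1/D$ (Theorem 3), whereas a decentralized policy with a concave recovery phase attains the order in (1) (Theorem 4).

The logarithms arise as follows. After a clearance, the nodes must rebuild a safety backlog without seeing it. They have to keep it positive across $L\approx2\log R$ time scales, which requires withholding about $\sigma\sqrt{2t\log L}$ units of service by time $t$. Boundaries of this form are familiar from the law of the iterated logarithm and from Breiman's work on square-root boundaries [13]. We use Hardy's inequality to show that no appreciably cheaper profile is safe. The rest of the cycle uses negligible excess energy and determines $\kappa$.

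Sections II and III fix the notation and the model. Sections IV and V prove the two halves of (1). Section VI treats AIMD and Section VII the decentralized policy. Section VIII gives an example, and Section IX concludes.

## II. Notation

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x^\pm=(\pm x)\vee0$. Logarithms are natural, and $B$ is a standard Brownian motion. Positive constants $c,C$ may change from line to line. They may depend on the workload law, the power functions and parameters declared fixed, but never on $D$, $W$, the time scale $T$ or, in lower bounds, the policy.

## III. Definitions and Basic Assumptions

### A. Multi-queue system

Let $A(t)$ be the work arriving in $[0,t]$. Node $i\in\{1,\dots,n\}$ admits work at rate $u_i\ge0$ and serves it at rate $\gamma_i\ge0$. Put $u=\sum_iu_i$ and $\gamma=\sum_i\gamma_i$. As in [1], work is divisible. The batch queue, the node queues and the total backlog are

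$$
\delta(t)=A(t)-\int_0^tu,\qquad w_i(t)=\int_0^t(u_i-\gamma_i),\qquad X=\delta+\sum_iw_i .
$$

**Assumption 1.**

- (A1) Requests arrive as a Poisson process of rate $\nu$. Their sizes are i.i.d. copies of $\xi>0$, with $\mathbb E\xi^2<\infty$. We put $\lambda=\nu\mathbb E\xi$ and $\sigma^2=\nu\mathbb E\xi^2$.
- (A2) Node $i$ uses power $P_i(\gamma_i)$. The function $P_i:[0,\infty)\to[0,\infty]$ is lower semicontinuous, nondecreasing, and strictly convex where finite. Also $P_i(0)=0$, and $P_i(s)/s\to\infty$ as $s\to\infty$.
- (A3) The function $P(s)=\min\{\sum_iP_i(\gamma_i):\sum_i\gamma_i=s\}$ is finite and twice continuously differentiable near $\lambda$, with $P''(\lambda)>0$.

Infinite values of $P_i$ represent capacity limits.

A *policy* specifies the rates at time $t$ as measurable functions of $t$, an independent random seed, and the path of $\mathbf 1\{\delta>0\}$ on $[0,t]$. Along each path the rates are locally bounded. We require $u=0$ when $\delta=0$, together with $w_i\ge0$ and $\sum_iw_i\le W$.

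A policy may be centralized, have unlimited memory and know all parameters. It may also use the node queues, since these are functions of past rates. It does not see time stamps or sizes of individual requests. We let $\mathcal F_t$ be generated by the seed and the arrivals up to time $t$.

### B. Power and queueing time

The *mean backlog* and *excess power* of a policy are

$$
\bar X=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tX,\qquad
\varepsilon=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_iP_i(\gamma_i)-P(\lambda).
$$

In steady state, Little's Law identifies $\bar X/\lambda$ with the mean queueing time of a unit of work. We define $\varepsilon^*(D,W)$ as the infimum of $\varepsilon$ over policies with $\bar X\le D$.

Put $p^*=P'(\lambda)>0$, $a=P''(\lambda)/2$, and

$$
\psi(v)=P(\lambda+v)-P(\lambda)-p^*v,\qquad \Psi(t)=\mathbb E\int_0^t\psi(\gamma-\lambda).
$$

We call integrals of $\psi$ *energy*. The function $\psi$ is convex and $\psi(v)\sim av^2$ at $0$, so $\psi(v)\ge c\,(v^2\wedge|v|)$. Since $\mathbb E\int_0^t(\gamma-\lambda)=-\mathbb EX(t)$,

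$$
\Psi(t)\le\mathbb E\int_0^t\Big(\sum_iP_i(\gamma_i)-P(\lambda)\Big)+p^*\,\mathbb EX(t),
$$

with equality if $\gamma$ is always split optimally among the nodes. In that case $\varepsilon\le\limsup\Psi(t)/t$. For any policy with $\bar X<\infty$, the mean $\mathbb EX(t)$ is bounded along a sequence $t\to\infty$, and hence

$$
\liminf_{t\to\infty}\Psi(t)/t\le\varepsilon. \tag{2}
$$

### C. Open-loop phases

Let $Z(t)=A(t)-\lambda t$. While the batch queue stays nonempty, the nodes learn nothing new, so their rates follow a predetermined profile. Accordingly, a *phase* consists of a horizon $M<\infty$ and a deterministic Lipschitz function $G$ on $[0,M]$. We set

$$
Y=G+Z,\qquad \tau=M\wedge\inf\{t:Y(t)\le0\},
$$

$$
S(t)=\mathbb P(\tau>t),\qquad m=\mathbb E\tau,\qquad H=\mathbb E\int_0^\tau Y,\qquad K=\mathbb E\int_0^\tau\psi(-G').
$$

Let $m_B$ and $H_B$ be the same quantities with $B$ in place of $Z$. The constant in (1) is

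$$
\kappa=\inf\big\{H_B/m_B^{3/2}:\ 0<M<\infty,\ G\text{ Lipschitz},\ G(0)>0\big\}. \tag{3}
$$

### D. Workload estimates

We collect some standard facts about $Z$.

**Lemma 1.**

1. For $x\ge1$ and $t>0$, $\sup_y\mathbb P(y\le Z(t)\le y+x)\le Cx/\sqrt t$.
2. For fixed $J$, the process $Z(T\,\cdot)/(\sigma\sqrt T)$ can be coupled with $B$ so that their uniform distance on $[0,J]$ tends to $0$ in probability as $T\to\infty$.
3. If $y\to\infty$ and $t/y^2\to\infty$, then $\mathbb P(Z(t)\le-y\sigma\sqrt t)\ge e^{-(1+o(1))y^2/2}$.
4. For $x>0$, $\mathbb P(\inf_{[0,t]}Z\le-x)\le e^{-x^2/(2\sigma^2t)}$.
5. For $q,\ell>1$ and $0<s_*\le s$,
$$
\mathbb P\Big(\exists\,t\le s:\ Z(t)\le-q\sigma\sqrt{2(t\vee s_*)\log\ell}\Big)\le\Big(1+\frac{\log(s/s_*)}{\log q}\Big)\ell^{-q}.
$$
6. For $y,r>0$, the process $y+Z(t)-rt$ reaches $0$ in mean time at most $y/r$. Its mean integral up to that time is at most $y^2/(2r)+\sigma^2y/(2r^2)$.

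*Proof.* Part 1 is the Kolmogorov–Rogozin inequality [14, Ch. III]. Part 2 is Donsker's theorem with the Skorokhod representation [15].

For part 3, fix $y_0$ and divide $[0,t]$ into $k=\lceil y^2/y_0^2\rceil$ equal intervals. Require each increment to be at most $-y_0\sigma\sqrt{t/k}$. By the central limit theorem, each requirement has probability tending to $\mathbb P(B(1)\le-y_0)$. Multiply these probabilities, and then let $y_0\to\infty$.

For part 4, apply Doob's inequality to $e^{-\rho Z}$ and use

$$
\chi(\rho):=\log\mathbb Ee^{-\rho Z(1)}=\nu\,\mathbb E(e^{-\rho\xi}-1+\rho\xi)\le\sigma^2\rho^2/2,\qquad\rho\ge0 .
$$

Part 5 follows by applying part 4 to each range $q^js_*\le t\vee s_*<q^{j+1}s_*$. Part 6 follows from Dynkin's formula, since the generator maps the two stated functions of $y$ to $-1$ and $-y$. ∎

## IV. A Lower Bound for All Policies

We first show that visits to the region $X\le W$, where clearances can occur, cost energy. For a constant $C_0\ge1$, put

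$$
h=C_0(1+W)^2,\qquad r_1=0,\qquad r_{k+1}=\inf\{t\ge r_k+h:X(t)\le W\}.
$$

We call $[r_k,r_k+h)$ a *window*, and let $N(t)=\#\{k:r_k+h\le t\}$. Outside the windows, $X>W$ and therefore $\delta>0$. The windows occupy at most $h(N(t)+1)$ of the interval $[0,t]$.

**Lemma 2.** *If $C_0$ is a sufficiently large constant, every policy satisfies $\mathbb EN(t)\le C\Psi(t)$.*

*Proof.* By the central limit theorem, we can fix $C_0$ so that $\mathbb P(Z(h)\le-2(1+W))\ge1/4$ for all $W\ge0$. Suppose that the increment of $Z$ over window $k$ satisfies this inequality. Since $X(r_k)\le W$ and $X\ge0$, the integral of $\gamma-\lambda$ over the window is at most $-(1+W)$. By Jensen's inequality, the energy of the window is at least $h\,\psi(-(1+W)/h)\ge c$. Its conditional mean given $\mathcal F_{r_k}$ is thus at least $c/4$. Sum over $k$, noting that $\{r_k+h\le t\}\in\mathcal F_{r_k}$. ∎

The next two lemmas show that a long phase must carry a large backlog.

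**Lemma 3.** *For every phase and every $t_0\ge0$,*

$$
\Big(\int_{t_0}^\infty S\Big)^3\le C\,(H+m)^2\,S(t_0). \tag{4}
$$

*Moreover, $0.35<\kappa<1.14$.*

*Proof.* Let $s>0$. Conditioning at time $t$ and using Lemma 1(1) gives

$$
\mathbb P\big(\tau>t+s,\ Y(t+s)+1\le x\big)\le C\,S(t)\,x/\sqrt s
$$

for all $x\ge0$, since the left side vanishes for $x\le1$. Hence, when $S(t)>0$,

$$
\mathbb E[Y(t+s)+1;\ \tau>t+s]\ge\int_0^\infty\Big(S(t+s)-\frac{CS(t)x}{\sqrt s}\Big)^+dx=\frac{\sqrt s\,S(t+s)^2}{2C\,S(t)} .
$$

Put $m_0=\int_{t_0}^\infty S$, which we may assume positive. Integrating over $t\ge t_0$ and using the Cauchy–Schwarz inequality, we get

$$
H+m\ge\frac{\sqrt s}{2C}\cdot\frac{\big((m_0-sS(t_0))^+\big)^2}{m_0}.
$$

The choice $s=m_0/(2S(t_0))$ proves (4).

The density of $B(s)$ is at most $(2\pi s)^{-1/2}$. The same argument, without adding $1$ to $Y$, gives $H_B\ge\sqrt{\pi s/2}\,(m_B-s)^2/m_B$ for $s<m_B$. Taking $s=m_B/5$ yields $\kappa\ge\frac{16}{25}\sqrt{\pi/10}>0.35$.

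For $G\equiv1/2$ and $M=1$, optional stopping gives $H_B=1/2$. The reflection principle gives $m_B=\mathbb E[1\wedge(2B(1))^{-2}]>0.58$. Thus $\kappa<1.14$. ∎

**Lemma 4.** *Fix $\zeta\in(0,1/2)$. For all sufficiently large $T$, every phase satisfies*

$$
\frac{H}{\kappa\sigma T^{3/2}}+\frac12+\zeta\ \ge\ \frac{3m}{2T}.
$$

*Proof.* Measure time in units of $T$ and work in units of $\sigma\sqrt T$. We must show that $F:=H/\kappa-\frac32m\ge-\frac12-\zeta$. We may assume $F<0$.

*Step 1: truncation.* Inequality (4) now gives $(\int_{t_0}^\infty S)^3\le Cm^2S(t_0)$. With $t_0=0$ we obtain $m\le C$. With $t_0=J\ge1$ and $S(J)\le m/J$, we obtain $\int_J^\infty S\le CJ^{-1/3}$.

Replace $M$ by $M\wedge J$, and then $G$ by $G\wedge J^2$. Neither change increases $H$. The second alters $\tau$ only if $\inf_{[0,J]}Z\le-J^2$, which has probability at most $e^{-J^3/2}$. Together they increase $F$ by at most $CJ^{-1/3}$. Fix $J$ so that this is below $\zeta/3$, and work with the modified phase. Put $t_0=\zeta/5$. If $M\le t_0$ the claim is immediate, so assume $M>t_0$.

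*Step 2: comparison with Brownian motion.* Given $\tau>t_0$ and $Z(t_0)=z$, the remainder is a phase with profile $z+G(t_0+\cdot)$. Denote its quantities by $m(z),H(z)$, and their Brownian versions by $m_B(z),H_B(z)$. The function $m_B(z)$ is nondecreasing, with values in $[0,J]$.

By Lemma 1(2), there is $\theta=\theta(T)\to0$ such that the coupled paths differ by at most $\theta$ outside an event of probability at most $\theta$. When they are this close, the true stopping time lies between the Brownian stopping times for $z-\theta$ and $z+\theta$. On the exceptional event we use $G\le J^2$ and the Cauchy–Schwarz inequality. This gives

$$
m(z)\le m_B(z+\theta)+J\theta,\qquad H(z)\ge H_B(z-\theta)-C(1+|z|)\sqrt\theta .
$$

By (3), $H_B/\kappa\ge m_B^{3/2}\ge\frac32m_B-\frac12$. Therefore

$$
\frac{H(z)}\kappa-\frac32m(z)\ge-\frac12-\frac32\big(m_B(z+\theta)-m_B(z-\theta)\big)-C(1+|z|)\sqrt\theta. \tag{5}
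$$

*Step 3: averaging.* For each level $s\in[0,J]$, the set of $z$ with $m_B(z-\theta)\le s<m_B(z+\theta)$ lies in an interval of length $2\theta$. Integrating over $s$ and applying Lemma 1(1) gives

$$
\mathbb E\big[m_B(Z(t_0)+\theta)-m_B(Z(t_0)-\theta)\big]\le CJ(\theta+T^{-1/2})/\sqrt{t_0}.
$$

The right side of (5) is negative, so its mean over $\{\tau>t_0\}$ is at least its unrestricted mean. Thus the modified phase has $F\ge-\frac12-\frac32t_0-o(1)$, uniformly in $G$ and $M$. With Step 1, this proves the lemma. ∎

We now find the energy needed to start a long phase. For a time scale $T$, put

$$
L=\log(T/h),\qquad\Lambda=\tfrac12a\sigma^2L\log L,\qquad t_*=T/L^3. \tag{6}
$$

**Lemma 5.** *Fix $\zeta\in(0,1/2)$. For all sufficiently large $L$, every phase satisfies*

$$
S(t_*)\le\frac{K}{(1-\zeta)\Lambda}+L^{-3}\Big(1+\frac{G(0)^+}{\sqrt h}\Big).
$$

*Proof.* We may assume $M>t_*$ and $G(0)\le\sqrt h\,L^3$. Since $K\ge S(t_*)\int_0^{t_*}\psi(-G')$, we may also assume $\int_0^{t_*}\psi(-G')\le(1-\zeta)\Lambda$. We show that then $S(t_*)\le L^{-3}$.

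Fix $r>0$ such that $\psi(v)\ge(1-\zeta/2)av^2$ for $|v|\le r$, and let $g(t)=\int_0^tG'\,\mathbf 1\{|G'|\le r\}$. For $|v|>r$ we have $\psi(v)\ge c|v|$. Hence, on $[0,t_*]$,

$$
G\le g+C\Lambda+\sqrt h\,L^3\le g+2\sqrt h\,L^3,\qquad\int_0^{t_*}(g')^2\le(1-\zeta/2)\frac\Lambda a .
$$

Since $g(0)=0$, Hardy's inequality gives

$$
\int_0^{t_*}\frac{g(t)^2}{t}\,\frac{dt}t\le4\int_0^{t_*}(g')^2\le(1-\zeta/2)\,2\sigma^2L\log L. \tag{7}
$$

Put $x=\sqrt{(1-\zeta/4)\,2\log L}$, and write $t=he^s$ with $s\in[\sqrt L,\,L-3\log L]$. By (7), the values of $s$ with $|g(t)|>x\sigma\sqrt t$ have measure at most $(1-\zeta/4)L$. The other values form a closed set of measure at least $\zeta L/5$. Selecting points of this set greedily, at spacing at least $6\log L$, produces times $t_1<\dots<t_k\le t_*$ with

$$
\frac{\zeta L}{30\log L}\le k\le L,\qquad t_1\ge he^{\sqrt L},\qquad t_{j}\ge L^6t_{j-1},\qquad G(t_j)\le(x+1)\sigma\sqrt{t_j}.
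$$

Set $t_0=0$. By Chebyshev's inequality, the probability that $Z(t_{j-1})>\sigma\sqrt{t_j}$ for some $j$ is at most $L^{-5}$. If this does not happen and $\tau>t_*$, then

$$
Z(t_j)-Z(t_{j-1})>-(x+2)\sigma\sqrt{t_j}\quad\text{for every }j.
$$

These $k$ events are independent. By Lemma 1(3), each fails with probability at least $e^{-(1+o(1))x^2/2}\ge L^{-1+\zeta/5}$. Consequently

$$
S(t_*)\le L^{-5}+\exp\Big(-\frac{\zeta L^{\zeta/5}}{30\log L}\Big)\le L^{-3}.\qquad∎
$$

The lemmas combine to give the first main result.

**Theorem 1.** *Under Assumption 1, as $R=D/(1+W)\to\infty$, uniformly in $W\ge0$,*

$$
\varepsilon^*(D,W)\ge(1-o(1))\,a\kappa^2\sigma^4\,\frac{\log R\,\log\log R}{D^2}.
$$

*Proof.* Take a policy with $\bar X\le D$ and $\varepsilon<\infty$, and fix $\zeta\in(0,1/2)$. Let $T=(D/(\kappa\sigma))^2$, so that $L=2\log R+O(1)$.

For any phase, apply Lemma 4 conditionally at time $t_*$ on the event $\{\tau>t_*\}$. This gives

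$$
\frac H{\kappa\sigma T^{3/2}}+\Big(\frac12+\zeta\Big)S(t_*)\ge\frac{3(m-t_*)}{2T}.
$$

With Lemma 5 and $c_\zeta=(\frac12+\zeta)/(1-\zeta)$, we obtain

$$
\frac H{\kappa\sigma T^{3/2}}+c_\zeta\frac K\Lambda+3L^{-3}\Big(1+\frac{G(0)^+}{\sqrt h}\Big)\ge\frac{3m}{2T}. \tag{8}
$$

Fix $t$, and consider $k$ with $r_k+h\le t$. The observed indicator equals $1$ throughout $[r_k+h,r_{k+1})$. On this interval, the service rate is therefore the one that the policy assigns to the past observations continued by the constant $1$. That profile is $\mathcal F_{r_k+h}$-measurable, and future arrivals are independent of $\mathcal F_{r_k+h}$. Conditionally, $X-W$ is thus a phase with horizon $t-r_k-h$ and $G(0)=X(r_k+h)-W$.

This initial level is at most the increment of $Z$ over window $k$, plus the integral of $|\gamma-\lambda|$ over that window. We have $|v|\le h^{-1/2}+C\sqrt h\,\psi(v)$ for all $v$. Hence the expected sum of $1+G(0)^+/\sqrt h$ over these $k$ is at most $C(\mathbb EN(t)+\Psi(t))$. By Lemma 2, this is at most $C\Psi(t)$. Summing (8) yields

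$$
\frac{\mathbb E\int_0^tX}{\kappa\sigma T^{3/2}}+\Big(\frac{c_\zeta}\Lambda+\frac C{L^3}\Big)\Psi(t)\ge\frac3{2T}\big(t-h-Ch\Psi(t)\big).
$$

Both $L^{-3}$ and $h/T=e^{-L}$ are $o(1/\Lambda)$. Multiply by $T/t$, and let $t\to\infty$ along a sequence given by (2). We find

$$
1+(c_\zeta+o(1))\,T\varepsilon/\Lambda\ge3/2 .
$$

Since $\zeta$ is arbitrary, $\varepsilon\ge(1-o(1))\Lambda/T$. Substituting (6) gives the claim. ∎

## V. Optimal Scheduling and Resource Allocation

We now construct a policy that meets the lower bound. It uses the node queues as a reserve and spends half of that reserve at each clearance.

**Theorem 2.** *Under Assumption 1, formula (1) holds as $R\to\infty$, uniformly in $W\ge0$.*

*Proof.* By Theorem 1, only the upper bound remains. Fix $\zeta>0$ and put $q=1+\zeta$. By (3) and Brownian scaling, we can fix a Lipschitz profile $g$ on $[0,M]$ with $g(0)>0$, $m_B=1$ and $H_B\le\kappa+\zeta$. Let $T=(D/(\sigma(\kappa+2\zeta)))^2$, and define $L,\Lambda$ by (6). Note that $W=o(\sqrt T)$.

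*The policy.* The policy runs in cycles. A cycle starts with $\delta=0$ and total node content $w\in[0,W]$. Measure time from its start, and put

$$
\ell=\log\frac T{(1+w)^2},\qquad s_0=\frac w{2\lambda}+\ell,\qquad s_1=\frac T\ell,\qquad s_2=2s_1+MT .
$$

Then $L\le\ell\le\log T$. The admission rate is $u=\lambda-G'$, where

$$
G(t)=\begin{cases}
\lambda t,&0\le t\le s_0,\\
\lambda s_0\vee q\sigma\sqrt{2t\log\ell},&s_0\le t\le s_1,\\
G(s_1)+\sigma\sqrt T\,g(0)\,(t-s_1)/s_1,&s_1\le t\le2s_1,\\
G(s_1)+\sigma\sqrt T\,g\big((t-2s_1)/T\big),&2s_1\le t\le s_2,\\
G(s_2)-\sqrt{\ell/T}\,(t-s_2),&t\ge s_2 .
\end{cases}
$$

The cycle ends at the first $t\ge s_0$ with $\delta(t)=0$. Until then, $\delta=G+Z$.

On $[0,s_0]$, the nodes serve $w/2$ units from their queues at total rate $\lambda$, and then idle for time $\ell$. On $[s_1,2s_1]$, they refill the queues by using $\gamma=u-(W-w/2)/s_1$. At all other times $\gamma=u$. Service is always split optimally. Admission is split so that the node queues stay proportional to the optimal service shares at total rate $\lambda$.

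Let $s_*$ solve $q\sigma\sqrt{2s_*\log\ell}=\lambda s_0$. Since $s_0\ge\ell$ and $c(1+w)\le s_0\le C(1+w)\ell$, for large $R$ we have

$$
s_0\le s_*\le s_1,\qquad\log(s_1/s_*)\le(1+o(1))\ell,\qquad G(s_1)=o(\sqrt T).
$$

Thus $G$ is continuous. After $s_0$, both $u$ and $\gamma$ equal $\lambda+o(1)$, so the policy is feasible. These estimates, and those below, are uniform in $w$.

*Failure probability.* Call a cycle *successful* if it lasts beyond $2s_1$. By Lemma 1(5), it ends by $s_1$ with probability $O(\ell^{-\zeta})$. By Lemma 1(4), it ends in $[s_1,2s_1]$ with probability at most $\ell^{-1/2}$. Hence each cycle fails with conditional probability at most some $\omega=o(1)$.

*Length and backlog.* By Lemma 1(2), the process $(G+Z)(2s_1+T\,\cdot)/(\sigma\sqrt T)$ converges to $g+B$ on $[0,M]$. Since $g$ is Lipschitz, $g+B$ almost surely takes negative values immediately after a first zero in $[0,M)$. The stopped duration and area therefore converge in law. Their means converge too, because the rescaled duration is bounded and the rescaled area is bounded in $L^2$.

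The interval $[0,2s_1]$ contributes $o(T)$ to the length and $o(T^{3/2})$ to the mean area. The backlog remaining at $s_2$ has second moment $O(T)$. By Lemma 1(6), the last stage has mean length $O(T/\sqrt\ell)$ and mean area $O(T^{3/2}/\sqrt\ell)$. Thus a cycle has mean length $(1+o(1))T$, and the mean integral of $\delta$ over it is $(H_B+o(1))\sigma T^{3/2}$.

*Energy.* The first, third, fourth and fifth stages use mean energy $O(\ell)$, $O(\ell)$, $O(1)$ and $O(\sqrt\ell)$, respectively. The second uses at most

$$
(a+o(1))\int_{s_*}^{s_1}\frac{q^2\sigma^2\log\ell}{2t}\,dt\le(q^2+o(1))\,\tfrac12a\sigma^2\ell\log\ell .
$$

*Long-run averages.* A successful cycle ends with $\delta=0$ and $w=W$, so its end is a regeneration time. A failed cycle leaves at least half of its initial reserve. After $k$ consecutive failures from a regeneration time, an event of probability at most $\omega^k$, we therefore have $\ell\le L+\log C_0+2k$.

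Summing over $k$ shows that the cycles after the first contribute $o(T)$, $o(T^{3/2})$ and $o(\Lambda)$ to the mean length, area and energy of a regeneration period. The initial period has finite means. The renewal reward theorem [16] gives

$$
\bar X\le(\kappa+\zeta+o(1))\,\sigma\sqrt T+W\le D,\qquad\varepsilon\le(q^2+o(1))\,\Lambda/T .
$$

Letting $R\to\infty$ and then $\zeta\to0$ proves (1). ∎

Three consequences of (1) are worth noting.

1. The leading term depends on the nodes only through $P''(\lambda)$, and on the workload only through $\lambda$ and $\sigma^2$.
2. Node queues of total size $D^\theta$, with fixed $0<\theta<1$, asymptotically remove a fraction $\theta$ of the excess power needed without them.
3. As $D\to\infty$, the order $D^{-2}$ is attainable if and only if $D/(1+W)$ stays bounded. For sufficiency, restrict the node queues so that $R$ is a large constant.

## VI. AIMD Admission Control

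Under the law of [1], $u_i(t)=\beta_iu_i(t_k)+\alpha_i(t-t_k)$ after a clearance at $t_k$. Random arrivals also create idle periods, and we allow any treatment of these.

We say that a policy uses *AIMD admission* if, during each busy period of the batch queue, $u$ is an affine nondecreasing function of the elapsed time. The initial value and slope may depend on all earlier observations, so retuning and unsynchronized backoffs are included. Ramps that saturate are not included. The service law is arbitrary, subject to $\sum_iw_i\le W$.

**Theorem 3.** *Under Assumption 1, every policy with AIMD admission and $\bar X\le D$ satisfies*

$$
\varepsilon\ge\frac c{(1+W)^2(1+D)} .
$$

*Proof.* Condition on the history before the arrival that starts a busy period, and on the time of that arrival. The batch queue then evolves as

$$
Y(t)=\xi+Z(t)-v_0t-\alpha t^2/2,\qquad\alpha\ge0 .
$$

Let $\tau$ be its clearance time, truncated at any horizon $M>0$. Put $m_j=\mathbb E\tau^j$, $m=m_1$, $H=\mathbb E\int_0^\tau Y$, $\bar\xi=\mathbb E\xi$ and $z=\mathbb EY(\tau)\ge0$. We claim that

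$$
H\ge c_0m^2, \tag{9}
$$

with $c_0>0$ independent of $v_0$, $\alpha$ and $M$.

Optional stopping applied to $Y(t)$ and $tY(t)$ gives

$$
z=\bar\xi-v_0m-\alpha m_2/2,\qquad H=Mz+v_0m_2/2+\alpha m_3/3 .
$$

We have $m_3\ge m_2^2/m$, $M\ge m_2/m$ and $v_0m\le\bar\xi$. Eliminating $\alpha$, we obtain

$$
H\ge\frac{m_2}m\Big(\frac23\bar\xi-\frac16v_0m\Big)\ge m_2\Big(\frac{\bar\xi}{2m}+\frac{v_0^-}6\Big)\ge c\rho\,m_2,\qquad\rho:=\frac{8v_0^-+32\bar\xi/m}{\sigma^2}. \tag{10}
$$

Fix $\rho_0>0$ such that $\chi(s)\ge\sigma^2s^2/4$ on $[0,\rho_0]$, with $\chi$ as in Lemma 1. If $\rho>\rho_0$, then (9) follows from (10) and $m_2\ge m^2$.

Otherwise $\chi(\rho)+\rho(v_0+\alpha t)\ge\sigma^2\rho^2/8$ for all $t\ge0$. Dynkin's formula then gives

$$
\mathbb E\big[1-e^{-\rho Y(t\wedge\tau)}\big]+\frac{\sigma^2\rho^2}8\,\mathbb E\int_0^{t\wedge\tau}e^{-\rho Y}\le\rho\bar\xi .
$$

Writing $1=(1-e^{-\rho Y})+e^{-\rho Y}$ and integrating up to $t\wedge\tau$, we find

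$$
\mathbb E(t\wedge\tau)\le\rho\bar\xi\,t+\frac{8\bar\xi}{\sigma^2\rho}\le\rho\bar\xi\,t+\frac m4 .
$$

For $t=m/(4\rho\bar\xi)$, this gives $\mathbb E(\tau-t)^+\ge m/2$. Since $\tau^2\ge4t(\tau-t)^+$, we get $m_2\ge m^2/(2\rho\bar\xi)$. Now (10) proves (9).

Let $I(t)$ be the expected time in $[0,t]$ during which $\delta=0$. This time lies in the windows of Section IV, so $I(t)\le h+Ch\Psi(t)$. The expected number of busy periods begun by time $t$ is $\nu I(t)$. By (9), $H\ge c_0(2\theta m-\theta^2)$ for every $\theta>0$. Summing over busy periods truncated at $t$ gives

$$
\mathbb E\int_0^t\delta\ge2c_0\theta\,(t-I(t))-c_0\theta^2\nu I(t).
$$

Take $\theta=(1+D)/c_0$ and use (2). Then $D\ge2(1+D)-C(1+D)^2h\varepsilon$, which proves the theorem. ∎

For comparison, take $u=\gamma=\lambda+r$ whenever work is present. The Pollaczek–Khinchine formula gives $\bar X=\sigma^2/(2r)$, and $\varepsilon=O(r)$ as $r\to0$. For fixed $W$, AIMD therefore does no better in order than a well-chosen constant rate. To reach excess power $\varepsilon$ it needs a backlog of order $1/\varepsilon$, while the optimum is $\varepsilon^{-1/2}$ up to logarithms.

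## VII. Decentralized Self-Tuning Control

The policy of Section V uses $\lambda$ and all the power functions. An attraction of AIMD is that it needs neither. We now keep this feature while attaining the optimal order. The nodes respond to a common price, as in [4], and each node computes that price from the clearance times. The baseline price is adjusted by an up-and-down rule in the sense of [17].

Define $U_i(p)=\arg\max_{s\ge0}\{ps-P_i(s)\}$. Given constants $\mu$, $\bar p$ and $T$, put

$$
\eta=T^{-1/2},\qquad\ell=\log T,\qquad\phi(t)=\mu\sqrt{\frac{\log\ell}t}\;\mathbf 1\Big\{t<\frac T{\log\ell}\Big\}.
$$

Each node stores a baseline $b\in\{0,\eta,\dots,\lceil\bar p/\eta\rceil\eta\}$, initially $0$, and the age $t$ of the current cycle. It acts as follows.

1. For $t<\ell$, set $u_i=\gamma_i=0$.
2. For $t\ge\ell$, set $u_i=\gamma_i=U_i(p(t))$, where $p(t)=b-\phi(t)+\eta\,(t/T-1)^+$.
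3. End the cycle at the first age $\tau\ge\ell$ at which the batch queue is empty. Raise $b$ by $\eta$ if $\tau>T$, and lower it by $\eta$ otherwise. Omit a move that would leave the grid.

**Theorem 4.** *Let Assumption 1 hold, and fix $\bar p>P'(\lambda)$ and $\mu\ge2\sigma P''(\lambda)$. For all sufficiently large $T$, this policy keeps the node queues empty and satisfies*

$$
\bar X\le C\sqrt T,\qquad\varepsilon\le C\,\frac{\log T\,\log\log T}T .
$$

*In the long run it completes at most $3/T$ cycles per unit time. For fixed $W$ and $D=C\sqrt T$, its excess power is therefore at most a constant times $\varepsilon^*(D,W)$.*

*Proof.* Let $U=\sum_iU_i$. The rates $U_i(p)$ split $U(p)$ optimally, and $p$ is a subgradient of $P$ at $U(p)$. The function $U$ is nondecreasing and locally bounded, and it is the inverse of $P'$ near $p^*$. Hence there are $c_1,c_2>0$ with

$$
\psi(U(p)-\lambda)\le(p-p^*)(U(p)-\lambda),\qquad c_1\le\frac{U(p)-\lambda}{p-p^*}\le c_2. \tag{11}
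$$

The first inequality holds for all $p$, and the others for $p\in[-1,2\bar p+1]\setminus\{p^*\}$. We also have

$$
\sup_{t\ge\ell}\phi(t)\to0,\qquad\int_\ell^\infty\phi\le2\mu\sqrt T,\qquad\int_\ell^\infty\phi^2\le\mu^2\ell\log\ell .
$$

Within a cycle, $\delta=G+Z$ with $G(t)=\int_0^t(\lambda-u)$. Write $x=(b-p^*)/\eta$, and let $Q(b)=\mathbb P(\tau>T)$ for a cycle with baseline $b$.

*Step 1: the baseline concentrates near $p^*$.* Suppose $x\le0$. For large $T$, we have $\lambda-u\ge\phi/(2P''(\lambda))$ on $[\ell,T]$. Hence $G(t)\ge2\sigma\sqrt{t\log\ell}$ on $[\ell,T/\log\ell]$, and $G\ge2\sigma\sqrt T$ on $[T/\log\ell,T]$. Lemma 1(5) with $q=\sqrt2$ and Lemma 1(4) give

$$
Q(b)\ge1-e^{-2}-o(1)\ge2/3.
$$

Suppose $x\ge0$. By (11), $\lambda-u\le c_2\phi-c_1x\eta$ on $[\ell,T]$, so $G(T)\le(C-c_1x/2)\sqrt T$. Chebyshev's inequality gives $Q(b)\le1/3$ once $x$ exceeds a constant.

The baselines form a finite birth–death chain with $Q>0$, so it has a unique stationary law $\pi$. The balance equations are $\pi(b)Q(b)=\pi(b+\eta)(1-Q(b+\eta))$. With the two estimates above, they give

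$$
\pi(b)\le C\,2^{-|x|}. \tag{12}
$$

Put $\bar Q=\sum_b\pi(b)Q(b)$. Summing the balance equations gives $\bar Q\ge1-\bar Q-\pi(0)(1-Q(0))$. Thus $\bar Q\ge1/3$, and the stationary mean cycle length is at least $T/3$.

*Step 2: the cost of one cycle.* Put $y=1+|x|$ and $s=(1+y)T$. On $[\ell,s]$, the price lies in $[-1,2\bar p+1]$ and $|p-p^*|\le\phi+2y\eta$. By (11), the energy up to $s$ is at most $C(\ell\log\ell+y^3)$, and $G\le Cy^2\sqrt T$ on $[0,s]$. In particular,

$$
\mathbb E[\delta(t)^2;\ \tau>t]\le Cy^4T\qquad(t\le s).
$$

For $t\ge s$ we have $\eta\le p-p^*\le2\eta t/T$, so $v:=u-\lambda\ge c_1\eta$. Comparison with Lemma 1(6) shows that $\mathbb E\tau<\infty$ and

$$
\mathbb E\int_0^\tau\delta\le Cy^4T^{3/2}. \tag{13}
$$

Optional stopping for $t\delta(t)$, followed by monotone convergence, gives

$$
\mathbb E\int_{s}^{\tau\vee s}t\,v(t)\,dt\le s\,\mathbb E[\delta(s);\ \tau>s]+\mathbb E\int_0^\tau\delta\le Cy^4T^{3/2}.
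$$

By (11), $\psi(v)\le2T^{-3/2}tv$ for $t\ge s$. The mean energy of the whole cycle is therefore at most $C(\ell\log\ell+y^4)$.

*Step 3: averaging.* By (12), $\sum_b\pi(b)y^4\le C$. Under $\pi$, a cycle thus has mean area $O(T^{3/2})$, mean energy $O(\ell\log\ell)$ and mean length at least $T/3$. The renewal reward theorem, applied at returns to a recurrent baseline, gives the stated bounds. The last assertion follows from Theorem 1. ∎

Each node needs its own power function, the cycle-ending clearance signals and three shared constants. It does not need $\lambda$, $n$ or the power functions of other nodes. The constants $\bar p$ and $\mu$ need only be upper bounds, and $T$ selects the operating point.

## VIII. Illustrative Example

Take four nodes with $P_i(s)=s^2/(10i)$, and unit requests arriving at rate $100$. The optimal shares are proportional to $i$, as are the equilibrium shares in the example of [1]. Here $P(s)=s^2/100$, $p^*=2$ and $\sigma=10$.

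For $W=0$, a constant service rate with mean backlog $D$ has excess power exactly $50/D$. By Theorem 3, no AIMD tuning improves on this order. Formula (1) gives

$$
\varepsilon^*(D,0)\sim100\,\kappa^2\,\frac{\log D\,\log\log D}{D^2},\qquad12<100\,\kappa^2<130 .
$$

The decentralized policy uses $u_i=\gamma_i=5i\,p(t)^+$, with any $\bar p>2$ and $\mu\ge0.4$. The comparison is asymptotic. The error terms in our proofs decay slowly, so (1) should not be read as a numerical prediction for moderate $D$.

## IX. Conclusion

For Poisson requests of finite size variance, and power with positive curvature at the mean load, we have found the sharp asymptotic power–delay trade-off of clearance-triggered scheduling. Relative to the square-root law, the clearance signal costs a factor of order $\log R\,\log\log R$, where $R=D/(1+W)$. With node queues of fixed size, unsaturated AIMD loses a factor of order at least $D$, while a decentralized self-tuning policy attains the optimal order.

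We have characterized $\kappa$ and bounded it, but have not evaluated it in closed form. Correlated arrivals and several batch queues sharing the same nodes are not treated here.
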